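# THE STABILITY THRESHOLD OF LEAST SQUARES ALONG A REVERSIBLE DIFFUSION PATH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Least squares drift estimation on an $m$-dimensional space rests on the equivalence between the empirical norm and the norm of the invariant law. We study the observation time $T$ that this requires for a stationary reversible Markov process with a spectral gap. This covers reversible diffusions in any dimension, with non compact support and unbounded coefficients. The projection space and the sampling step are arbitrary. The governing quantity is the operator norm $\mathcal G$ of the pointwise product of the Green kernel and the reproducing kernel of the space. The two norms agree within a factor $1\pm u$ except with probability $2m\exp(-u^2T/(\mathcal G+\tau))$, where $\tau$ is the relaxation time, and the constant in the exponent is optimal. Conversely, stability forces $\mathcal G\lesssim T+\tau$ once a set that the sample is unlikely to visit is discarded. We find the exact order of the threshold for Hermite functions and a heavy-tailed diffusion in dimension $d\ge3$. For trigonometric polynomials and finely sampled Brownian motion on the two-dimensional torus, the threshold is $(\log m)^2/(2\pi)$. A risk bound for the drift follows when the coefficients are Lipschitz and the invariant law has a second moment.

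*Key words and phrases.* Cover time. Discrete time observation. Green kernel. Matrix concentration. Nonparametric drift estimation.

## 1. INTRODUCTION

Let $(X_t)$ be a stationary solution in $\mathbb R^d$, with marginal law $\mu$, of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{1}$$

It is observed at times $i\Delta$, $1\le i\le n+1$, and we put $T=n\Delta$. The drift can be estimated by regressing the normalized increments on an $m$-dimensional space $S_m$ (Comte *et al.*, 2007). Risk bounds for this estimator rely on the stability event

$$\Omega_m(u)=\big\{(1-u)\|f\|_\mu\le\|f\|_n\le(1+u)\|f\|_\mu\ \text{ for all }f\in S_m\big\},\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf^2(X_{i\Delta}).$$

The dimensions that can be used are those for which this event is likely.

For independent data, Cohen *et al.* (2013) showed that $n\gtrsim K(m)\log m$ points suffice, where $K(m)=\sup_{f\in S_m}\|f\|_\infty^2/\|f\|_\mu^2$. Comte and Genon-Catalot (2018) carried this over, by coupling, to scalar diffusions on non compact sets. For an $\mathbb L^2(dx)$-orthonormal basis $(\varphi_j)$ of $S_m$, their condition is

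$$L(m)\big(\|\Psi_m^{-1}\|_{\rm op}\vee1\big)\lesssim\frac{T}{\log^2T},\qquad L(m)=\Big\|\sum_j\varphi_j^2\Big\|_\infty,\quad\Psi_m=\Big(\int\varphi_j\varphi_k\,d\mu\Big)_{j,k}. \tag{2}$$

The left side is an upper bound for $K(m)$. Restrictions of this kind have become standard on non compact supports (Comte and Genon-Catalot, 2020, Dussap, 2023, Ella-Mintsa, 2026). Matrix concentration inequalities for Markov chains (Garg *et al.*, 2018, Neeman *et al.*, 2024) use the dynamics through the spectral gap only, and lead at best to $T\gtrsim K(m)\log m$. Since $K(m)\ge m$, all these conditions impose $m\lesssim T$. So does the covering argument of Nickl and Ray (2020) for periodic diffusions.

Such bounds count a path of length $T$ as about $T$ independent points. But a path is a curve, and it sees much more. In dimension one its local time makes this plain. In higher dimension there is no local time. This paper identifies the quantity that replaces $K(m)$ in any dimension, which we call the Green constant $\mathcal G(m)$. For a stationary reversible process with a spectral gap and relaxation time $\tau$, we obtain the following results.

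- For every $S_m$, $n$ and $\Delta$, $\mathbb P(\Omega_m(u)^c)\le2m\exp(-u^2T/(\mathcal G(m)+\tau))$ (Theorem 3.1).
- If $\Omega_m(u)$ is likely, the Green constant is $O(T+\tau)$ after removal of a set that the sample is unlikely to visit (Theorem 3.2). Apart from the term $\tau$, the necessary and the sufficient conditions differ by a factor of order $\log m$.
- Under an on-diagonal bound for the transition density, the factor $L(m)$ in (2) can be replaced by $\Delta L(m)$ plus $1$, $\log(2+L(m))$ or $L(m)^{1-2/d}$, for $d=1$, $d=2$ or $d\ge3$ respectively (Proposition 3.1 and Corollary 3.1).
- In two models the threshold is determined together with its logarithmic factor (Theorems 4.1 and 4.2). The second shows that the constant in the exponent of Theorem 3.1 cannot be improved.

Several ideas are borrowed. We use the trace method of Ahlswede and Winter (2002). Combining the inequality of Sutter *et al.* (2017) with a transfer operator is due to Garg *et al.* (2018), and was developed by Neeman *et al.* (2024). Keeping the whole Dirichlet form in the estimate follows the scalar inequality of Wu (2000). The converse uses the variance formula of Kipnis and Varadhan (1986) and a stopping argument in the manner of Hoffmann-Jørgensen (1974). The lower bounds in the examples come from covering problems (Matthews, 1988, Dembo *et al.*, 2004).

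Section 2 lists the assumptions. Section 3 contains the general results and their application to the drift. The two examples are in Section 4 and some remarks in Section 5. Section 6 gathers the proofs.

## 2. ASSUMPTIONS ON THE DIFFUSION MODEL

The general results do not use equation (1). Let $(X_t)$ be a Markov process on a Polish space $E$, with transition kernels $P_t$. We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mu)$, and $\Pi f=\int f\,d\mu$.

- **(A1)** $(X_t)$ is stationary with marginal law $\mu$, and each $P_t$ is self-adjoint on $\mathbb L^2(\mu)$.
- **(A2)** There is $\gamma>0$ such that $\|P_tf\|_\mu\le e^{-\gamma t}\|f\|_\mu$ whenever $\Pi f=0$.

The assumptions of Comte and Genon-Catalot (2018) imply both. Indeed, their scalar diffusion is reversible. If its $\beta$-mixing coefficients are $O(e^{-\gamma t})$, then so is $\langle f,P_tf\rangle$ for bounded centered $f$, and (A2) follows from the spectral theorem. In $\mathbb R^d$, (A1) corresponds to generators of the form $(2\mu)^{-1}{\rm div}(\mu\,\sigma\sigma'\nabla\,\cdot\,)$, where $\mu$ also denotes the invariant density.

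The relaxation time, Dirichlet form and Green operator of the sampled process are

$$\tau=\frac{\Delta}{1-e^{-\gamma\Delta}},\qquad\mathcal E_\Delta(g)=\frac{\langle g,(I-P_\Delta)g\rangle}{\Delta},\qquad G=\Delta\sum_{i\ge0}(P_{i\Delta}-\Pi).$$

Note that $1/\gamma\le\tau\le\Delta+1/\gamma$.

We say that the process *has densities* if $P_s(x,dy)=p_s(x,y)\mu(dy)$ for symmetric kernels $p_s$ satisfying the Chapman–Kolmogorov equation. The next assumption serves only to make the bounds explicit.

- **(A3)** $E=\mathbb R^d$, $\mu$ has a Lebesgue density, the process has densities, and $p_s(x,x)\mu(x)\le c_0s^{-d/2}$ for all $x$ and $0<s\le1$.

It holds for the Ornstein–Uhlenbeck process, by the Gaussian formula, and for the model of Section 4.1, by (13) below.

## 3. STABILITY AND DRIFT ESTIMATION

**3.1. The Green constant of a projection space.** Let $S_m$ be a space of measurable functions with an $\mathbb L^2(\mu)$-orthonormal basis $\theta=(\theta_1,\dots,\theta_m)'$. Then $K(m)={\rm ess\,sup}\,|\theta|^2$. For $u<1$, the event $\Omega_m(u)$ says that the spectrum of

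$$\widehat\Gamma_m=\frac1n\sum_{i=1}^n\theta(X_{i\Delta})\theta(X_{i\Delta})'$$

lies in $[(1-u)^2,(1+u)^2]$. For a Borel set $A$, define

$$\mathcal G(m,A)=\sup\frac{\int_A\big(\sum_{j}\theta_jg_j\big)^2d\mu}{\sum_{j}\mathcal E_\Delta(g_j)},\qquad\mathcal G(m)=\mathcal G(m,E). \tag{3}$$

The supremum is over centered $g_1,\dots,g_m\in\mathbb L^2(\mu)$, not all zero. It does not depend on the basis.

By (8) below, $\mathcal G(m)$ is the norm of the operator $w\mapsto\sum_j\theta_jG(\theta_jw)$. The kernel of this operator is the product of the Green kernel and the reproducing kernel $\sum_j\theta_j(x)\theta_j(y)$.

**Theorem 3.1.** *Assume (A1)-(A2). For every space $S_m$, every $n\ge1$, $\Delta>0$ and $u>0$,*

$$\mathbb P\big(\Omega_m(u)^c\big)\le2m\exp\Big(-\frac{u^2\,n\Delta}{\mathcal G(m)+\tau}\Big). \tag{4}$$

On a non compact space, $\mathcal G(m)$ may be large because of a region that is never observed. A converse has to allow for this. We call $A$ *$(u,\varepsilon)$-admissible* if

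$$\mathbb P(X_{i\Delta}\in A\text{ for }1\le i\le n)\ge1-\varepsilon\quad\text{and}\quad\|f\mathbf 1_A\|_\mu\ge(1-u)\|f\|_\mu\ \text{ for all }f\in S_m.$$

**Theorem 3.2.** *Assume (A1)-(A2) and let $u,\varepsilon\in(0,1)$.*

*(i) Suppose that some $(u,\varepsilon)$-admissible set $A$ satisfies*
$$\mathcal G(m,A)+\tau\le\frac{u^2T}{\log(2m/\varepsilon)}.$$
*Then $\mathbb P(\Omega_m(2u))\ge1-2\varepsilon$.*

*(ii) Suppose that $\mathbb P(\Omega_m(u))\ge1-\varepsilon$. Then some $(u+5\varepsilon,4\varepsilon)$-admissible set $A$ satisfies*
$$\mathcal G(m,A)\le32\,(T+1/\gamma).$$

No smoothness or boundedness is required of the functions in $S_m$. When $E$ is finite and $S_m$ contains all functions, $\mathcal G(m)$ is the largest mean hitting time of a state by the stationary sampled chain. The two theorems then correspond to the classical comparison of blanket times with hitting times (see Ding *et al.*, 2012, for the finer theory of that case).

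**3.2. Bounds on the Green constant.** When the process has densities, set

$$\Lambda_s=\sup_{f\in S_m,\ \|f\|_\mu=1}\int f^2(x)\,\big(p_s(x,x)-1\big)\,\mu(dx).$$

Let $\ell_1(L)=1$, $\ell_2(L)=\log(2+L)$, and $\ell_d(L)=L^{1-2/d}$ for $d\ge3$.

**Proposition 3.1.** *Assume (A1)-(A2).*

*(1) $\Delta(K(m)-1)\le\mathcal G(m)\le\tau K(m)$.*

*(2) If the process has densities, then*
$$\mathcal G(m)\le\Delta K(m)+\int_0^1\big(K(m)\wedge\Lambda_s\big)\,ds+\frac{K(m)\wedge\Lambda_1}{\gamma}.$$

*(3) Under (A3), for $S_m\subset\mathbb L^2(dx)$ and with the notation of (2),*
$$\mathcal G(m)\le\|\Psi_m^{-1}\|_{\rm op}\big\{\Delta L(m)+C\,\ell_d(L(m))\big\},$$
*where $C$ depends only on $d,c_0,\gamma$.*

By (1), Theorem 3.1 contains the sufficient condition based on the spectral gap. Part (3) shows that the product $L(m)\|\Psi_m^{-1}\|_{\rm op}$ should be compared with the number of observations $n$. The horizon $T$ need only dominate $\ell_d(L(m))\|\Psi_m^{-1}\|_{\rm op}$, up to the logarithm.

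Reversibility can be relaxed in Theorem 3.1.

**Proposition 3.2.** *Let $(X_t)$ be stationary with law $\mu$ and associated with a possibly non symmetric Dirichlet form $\mathcal E$. Assume the sector condition $|\mathcal E(f,g)|\le M\,\mathcal E(f,f)^{1/2}\mathcal E(g,g)^{1/2}$. Assume that the symmetric part of $\mathcal E$ is the form of a process satisfying (A1)-(A2), with constants $\mathcal G(m)$ and $\tau$. Then (4) holds for $(X_t)$ with $(4+2M)\mathcal G(m)$ in place of $\mathcal G(m)$.*

**3.3. Risk bound for the drift estimator.** Return to model (1) and put $Y_{i\Delta}=(X_{(i+1)\Delta}-X_{i\Delta})/\Delta$. Let $\hat b_m$ be a measurable minimizer of $\sum_{i=1}^n|Y_{i\Delta}-t(X_{i\Delta})|^2$ over $t\in S_m^d$. Let $\tilde b_m(x)$ be the projection of $\hat b_m(x)$ on the centered ball of radius $\sqrt T(1+|x|)$. For matrices, $|\cdot|$ is the Frobenius norm.

**Corollary 3.1.** *Assume (A1)-(A2), that $b$ and $\sigma$ are Lipschitz, and that $\mathbb E|X_0|^2<\infty$. Let $\Delta\le1$, and let $T\ge2$ be large enough that $|b(x)|\le\sqrt T(1+|x|)$ for all $x$. If*

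$$4\,(\mathcal G(m)+\tau)\log(mT^2)\le T, \tag{5}$$

*then*

$$\mathbb E\|\tilde b_m-b\|_\mu^2\le\Big(1+\frac{96\,\mathcal G(m)}{T}\Big)\inf_{t\in S_m^d}\|b-t\|_\mu^2+C\Big(\frac1T\int|\theta|^2|\sigma|^2d\mu+\Delta+\frac1T\Big),$$

*where $C$ does not depend on $S_m$, $n$ or $\Delta$.*

For $d=1$, the integral is the variance term ${\rm Tr}(\Psi_m^{-1}\Psi_{m,\sigma^2})$ of Comte and Genon-Catalot (2018). By (5), the factor in front of the bias tends to one as $T\to\infty$. Under (A3), condition (5) holds as soon as

$$\Big(1+\|\Psi_m^{-1}\|_{\rm op}\big\{\ell_d(L(m))+\Delta L(m)\big\}\Big)\log(mT)\le cT,$$

with $c=c(d,c_0,\gamma)>0$.

## 4. TWO EXAMPLES WITH SHARP THRESHOLDS

**4.1. Hermite functions and a heavy-tailed diffusion.** Put $\langle x\rangle=(1+|x|^2)^{1/2}$. We take the $d$-dimensional version of Example 1 in Comte and Genon-Catalot (2018):

$$dX_t=-(p-1)X_t\,dt+\langle X_t\rangle\,dW_t,\qquad\mu(x)\propto\langle x\rangle^{-2p},\qquad p\ge d. \tag{6}$$

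Its generator is $(2\mu)^{-1}{\rm div}(\mu\langle x\rangle^2\nabla\,\cdot\,)$, so the stationary solution satisfies (A1). Assumption (A2) is the inequality ${\rm Var}_\mu(g)\le C\int\langle x\rangle^2|\nabla g|^2d\mu$, proved for $p\ge d$ by Bobkov and Ledoux (2009).

Let $(h_j)_{j\ge0}$ be the Hermite functions. Let $S_m$ be spanned by the products $h_{j_1}(x_1)\cdots h_{j_d}(x_d)$ with all $j_l<k$, so that $m=k^d$.

**Theorem 4.1.** *Consider (6) with $d\ge3$ and fix $u\in(0,1)$. Let $k\to\infty$, with any steps $\Delta=\Delta_k\in(0,1]$, and put*
$$N_k=k^{p+d/2}\,(k^{-2}+\Delta).$$
*There are constants $0<c<C$, depending only on $d,p,u$, such that*
$$\mathbb P(\Omega_m(u))\to1\ \text{ if }T\ge CN_k\log k,\qquad\mathbb P(\Omega_m(u))\to0\ \text{ if }T\le cN_k\log k.$$
*Moreover $K(m)\asymp k^{p+d/2}$.*

Thus the condition $T\gtrsim K(m)\log m$ overestimates the required horizon by a factor of order $\min(k^2,1/\Delta)$.

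**4.2. The planar threshold.** Let $(X_t)$ be stationary standard Brownian motion on $\mathbb R^2/\mathbb Z^2$. Let $S_m$ be the space of real trigonometric polynomials of degree at most $k$ in each variable, so that $m=(2k+1)^2$.

**Theorem 4.2.** *Let $k\to\infty$ with $m\Delta=o(\log m)$ and $T\sim a(\log m)^2/(2\pi)$, where $a>0$.*

*(i) If $a>1$, then $\mathbb P(\Omega_m(u))\to1$ for every $u\in(a^{-1/2},1)$.*

*(ii) If $a<1$ and $\delta<1-\sqrt a$, the condition number of $\widehat\Gamma_m$ exceeds $m^\delta$ with probability tending to one.*

*Consequently, (4) becomes false if its exponent is multiplied by any constant $c>1$.*

In this model, a finely sampled path supports dimensions up to $\exp((1+o(1))\sqrt{2\pi T})$. Conditions based on $K(m)$ stop below order $T$.

## 5. CONCLUDING REMARKS

The factor $\log m$ between the two parts of Theorem 3.2 is needed in the examples of Section 4, but not always. For Brownian motion on the circle, the normalized occupation density tends uniformly to one. A horizon independent of $S_m$ then suffices, provided $\Delta$ is small enough for the given space.

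Three questions are not treated here. We prove no converse without reversibility. We do not study the data-driven choice of $m$ under (5), where $\mathcal G(m)$ is unknown. Finally, the estimation of $\sigma\sigma'$ has a variance of order $m/n$ rather than $m/T$. It is therefore the natural place to exploit the range $m\gg T$ opened by Theorem 3.1.

## 6. PROOFS

**6.1. Preliminary properties.** Write $\xi_i=X_{i\Delta}$ and $\rho=e^{-\gamma\Delta}$. Operators on $\mathbb L^2(\mu)$ act coordinatewise on $\mathbb H=\mathbb L^2(\mu;\mathbb R^m)$, and matrix functions act by multiplication. Unlabelled norms $\|\cdot\|$ are Hilbert norms or operator norms, and $\preceq$ is the order of quadratic forms. Under (A1)-(A2), $P_\Delta=P_{\Delta/2}^2$, so that $0\preceq P_\Delta\preceq\rho I$ on centered functions.

Given $A$, set
$$Vg=\mathbf 1_A\,\theta\cdot g,\qquad V^*w=w\mathbf 1_A\theta,\qquad F=V^*V=\mathbf 1_A\theta\theta'.$$
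Decompose $g\in\mathbb H$ as $v+g_0$, with $v=\Pi g\in\mathbb R^m$. By (3), $\|Vg\|\le|v|+(\mathcal G(m,A)/\Delta)^{1/2}\|g_0\|$. Hence

$${\rm ess\,sup}\ \mathbf 1_A|\theta|^2=\|V\|^2\le1+\mathcal G(m,A)/\Delta. \tag{7}$$

On centered functions, $G$ is the inverse of $(I-P_\Delta)/\Delta$, and it vanishes on constants. So, when $V$ is bounded,

$$\mathcal G(m,A)=\|VG^{1/2}\|^2=\|VGV^*\|=\sup_{\|w\|=1}\langle V^*w,GV^*w\rangle. \tag{8}$$

For $z\in[0,\rho]$, each row sum of the matrix $(z^{|i-l|})_{i,l\le n}$ lies between $(1-z^n)/(1-z)$ and $2/(1-z)$. The spectral theorem therefore gives, for $h\in\mathbb H$,

$$\frac{1-e^{-\gamma T}}{T}\langle h,Gh\rangle\le\mathbb E\Big|\frac1n\sum_{i=1}^nh(\xi_i)-\Pi h\Big|^2\le\frac2T\langle h,Gh\rangle. \tag{9}$$

The first lemma needs stationarity but not reversibility.

**Lemma 6.1.** *Let $Q=P_{\Delta/2}$, and let $H$ be a bounded measurable function with values in the real symmetric $m\times m$ matrices. Suppose that $\|e^{H/2}Re^{H/2}\|\le r$ on $\mathbb H$ for both $R=QQ^*$ and $R=Q^*Q$. Then*
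$$\mathbb E\,{\rm Tr}\exp\sum_{i=1}^nH(\xi_i)\le m\,r^n.$$

*Proof.* For $t\in\mathbb R$, let $B(x)=\exp(\frac{1+{\rm i}t}2H(x))$. By Theorem 6.1 of the Appendix, it suffices to show that $\mathbb E|B(\xi_1)\cdots B(\xi_n)|^2\le mr^n$ for every $t$.

We work in $\mathbb L^2(\mu;\mathbb C^{m\times m})$ and denote the conjugate transpose by $\dagger$. Let $\mathcal BY=BYB^\dagger$, and let $\mathbf I$ be the constant function equal to the identity matrix. The Markov property and $Q\mathbf I=Q^*\mathbf I=\mathbf I$ give
$$\mathbb E|B(\xi_1)\cdots B(\xi_n)|^2=\langle\mathbf I,(\mathcal BQ^2)^n\mathbf I\rangle=\langle\mathbf I,(Q\mathcal BQ)^n\mathbf I\rangle\le m\|Q\mathcal BQ\|^n.$$
By cyclicity of the trace,
$$|\langle Z,Q\mathcal BQY\rangle|=|\langle(Q^*Z)B,\ B(QY)\rangle|\le\|B^\dagger Q^*(Z^\dagger)\|\,\|B\,QY\|.$$
Both $B$ and $B^\dagger$ are a unitary matrix times $e^{H/2}$. The hypothesis says that $e^{H/2}Q$ and $e^{H/2}Q^*$ have norm at most $\sqrt r$. Applying this column by column bounds the right side by $r\|Z\|\|Y\|$. $\square$

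**Lemma 6.2.** *Let $R$ be self-adjoint on $\mathbb L^2(\mu)$, with $R1=1$ and $0\preceq R\preceq\rho I$ on centered functions. Suppose that $\alpha^2{\rm Id}\preceq\int F\,d\mu\preceq{\rm Id}$ for some $\alpha\in[0,1]$, and that $\|Vg_0\|^2\le\kappa\langle g_0,(I-R)g_0\rangle$ for all centered $g_0\in\mathbb H$. Put $\bar\kappa=\kappa+1/(1-\rho)$.*

*(a) If $s>0$ and $1/\lambda=1/s+\bar\kappa$, then $\|e^{\lambda F/2}Re^{\lambda F/2}\|\le e^s$.*

*(b) If $0<s<\alpha^2/\bar\kappa$ and $1/\lambda=\alpha^2/s-\bar\kappa$, then $\|e^{-\lambda F/2}Re^{-\lambda F/2}\|\le e^{-s}$.*

*Proof.* Write $g=v+g_0$ and $D=\langle g_0,(I-R)g_0\rangle$. We use the elementary bounds $1/s\le1/(1-e^{-s})\le1+1/s$.

(a) By the Cauchy–Schwarz inequality and $R\succeq0$,
$$\|Vg\|^2\le\big(|v|+\sqrt{\kappa D}\big)^2\le\Big(\frac1{1-e^{-s}}+\kappa\Big)\big((1-e^{-s})|v|^2+D\big)\le\frac1\lambda\langle g,(I-e^{-s}R)g\rangle.$$
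Hence $e^{-s}R\preceq I-\lambda F\preceq e^{-\lambda F}$. Conjugating by $e^{\lambda F/2}$ gives (a).

(b) Put $y=e^s-1$ and $\eta=\rho/(1-\rho)$, so that $\bar\kappa=\kappa+\eta+1$. We have $1/y\ge1/s-1>\kappa+\eta$. Thus $\beta=1-y\eta$ is positive and $\kappa/\beta\le\kappa+\eta$. It follows that
$$\frac1\lambda+\frac\kappa\beta\le\frac{\alpha^2}s-1\le\frac{\alpha^2}y.$$
By the Cauchy–Schwarz inequality,
$$\alpha^2|v|^2\le\|Vv\|^2\le\big(\|Vg\|+\sqrt{\kappa D}\big)^2\le\frac{\alpha^2}y\big(\lambda\|Vg\|^2+\beta D\big).$$
Since $\langle g_0,Rg_0\rangle\le\eta D$, we obtain
$$\langle g,(I+\lambda F-e^sR)g\rangle\ge-y|v|^2+\lambda\|Vg\|^2+\beta D\ge0.$$
Hence $e^sR\preceq I+\lambda F\preceq e^{\lambda F}$, which gives (b). $\square$

**6.2. Proof of Theorem 3.1 and of Theorem 3.2 (i).** Let $A$ and $\alpha\in[0,1]$ satisfy $\|f\mathbf 1_A\|_\mu\ge\alpha\|f\|_\mu$ on $S_m$. We show that

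$$(\alpha-u)\|f\|_\mu\le\|f\mathbf 1_A\|_n\le(1+u)\|f\|_\mu\quad\text{for all }f\in S_m, \tag{10}$$

except with probability at most $2m\exp(-u^2T/(\mathcal G(m,A)+\tau))$.

We may assume that $\mathcal G(m,A)<\infty$. Then $F$ is essentially bounded, by (7). Lemma 6.2 applies to $R=P_\Delta=QQ^*=Q^*Q$, with $\kappa=\mathcal G(m,A)/\Delta$. In this case $n/\bar\kappa=T/(\mathcal G(m,A)+\tau)$. Let $\Gamma=n^{-1}\sum_iF(\xi_i)$.

In (a), take $s=u/\bar\kappa$, so that $\lambda=u/(\bar\kappa(1+u))$. Markov's inequality and Lemma 6.1 with $H=\lambda F$ give
$$\mathbb P\big(\lambda_{\max}(\Gamma)\ge(1+u)^2\big)\le m\,e^{n(s-\lambda(1+u)^2)}=m\,e^{-nu^2/\bar\kappa}.$$

The lower bound in (10) is trivial if $u\ge\alpha$. Otherwise take $s=\alpha u/\bar\kappa$ in (b), so that $\lambda=u/(\bar\kappa(\alpha-u))$. With $H=-\lambda F$ we get
$$\mathbb P\big(\lambda_{\min}(\Gamma)\le(\alpha-u)^2\big)\le m\,e^{n(\lambda(\alpha-u)^2-s)}=m\,e^{-nu^2/\bar\kappa}.$$

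This proves the claim. Theorem 3.1 is the case $A=E$, $\alpha=1$. For Theorem 3.2 (i), take $\alpha=1-u$ and note that $\|f\mathbf 1_A\|_n=\|f\|_n$ when all observations lie in $A$. $\square$

**6.3. Proof of Theorem 3.2 (ii).** Let $\mathbb P_x$ be the law of the chain with $\xi_0=x$. Define
$$A=\Big\{x:\ \mathbb P_x\Big(\Big\|\sum_{i=0}^{n-1}\theta\theta'(\xi_i)\Big\|>8n\Big)\le\frac12\Big\}.$$

*Step 1: $A$ is admissible.* On $\Omega_m(u)$ we have $\|\sum_{i=1}^n\theta\theta'(\xi_i)\|\le4n$. By stationarity, $\|\sum_{i=1}^{2n}\theta\theta'(\xi_i)\|$ exceeds $8n$ with probability at most $2\varepsilon$.

Now apply the Markov property at the first index $i\in[1,n]$ with $\xi_i\notin A$. If there is one, that norm exceeds $8n$ with conditional probability at least $1/2$, because the summands are positive semidefinite. So such an index exists with probability at most $4\varepsilon$. For $f\in S_m$, it follows that
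$$\|f\mathbf 1_A\|_\mu^2=\mathbb E\|f\mathbf 1_A\|_n^2\ge(1-5\varepsilon)(1-u)^2\|f\|_\mu^2.$$
Thus $A$ is $(u+5\varepsilon,4\varepsilon)$-admissible.

*Step 2: a bound from every starting point.* The definition of $A$ implies that $F=\mathbf 1_A\theta\theta'$ satisfies $\|F(x)\|\le8n$ for all $x$. Let
$$\nu_1=\min\{i\ge0:\xi_i\in A\},\qquad\nu_{j+1}=\min\Big\{i>\nu_j:\Big\|\sum_{l=\nu_j}^iF(\xi_l)\Big\|>8n\Big\}.$$
The sum of $F(\xi_l)$ over $\nu_j\le l<\nu_{j+1}$ has norm at most $8n$. Each $\xi_{\nu_j}$ belongs to $A$, because $F$ vanishes outside $A$. The strong Markov property then gives $\mathbb P_x(\nu_j<n)\le2^{1-j}$. Therefore

$$\mathbb E_x\Big\|\sum_{i=0}^{n-1}F(\xi_i)\Big\|\le16n\quad\text{for every }x. \tag{11}$$

*Step 3: duality.* By reversibility, given $\xi_i$, the past and the future are both distributed as the chain started at $\xi_i$. So (11) yields $\mathbb E\big(\|\sum_{l=1}^nF(\xi_l)\|\,\big|\,\xi_i\big)\le32n$ for $1\le i\le n$.

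Let $\|w\|=1$ and $h=V^*w$. The Cauchy–Schwarz inequality gives, pathwise,
$$\Big|\sum_{i=1}^nh(\xi_i)\Big|^2\le\Big\|\sum_{l=1}^nF(\xi_l)\Big\|\ \sum_{i=1}^nw^2(\xi_i).$$
Take expectations, conditioning the $i$-th term on $\xi_i$. We obtain $\mathbb E|n^{-1}\sum_ih(\xi_i)|^2\le32$, and centering can only decrease this. By (8) and (9),
$$\mathcal G(m,A)\le\frac{32\,T}{1-e^{-\gamma T}}\le32\,(T+1/\gamma).\qquad\square$$

**6.4. Proof of Proposition 3.1.** Here $A=E$.

(1) The lower bound is (7). The upper bound follows from $\|Vg\|^2\le K(m)\|g\|^2$ and from $\mathcal E_\Delta(g_j)\ge\|g_j\|^2/\tau$ for centered $g_j$.

(2) We may assume that $K(m)<\infty$. Put $\psi(s)=\|V(P_s-\Pi)V^*\|$. Then $\psi(0)\le K(m)$. Also $\psi(s+t)\le e^{-\gamma t}\psi(s)$, since $0\preceq P_{s+t}-\Pi\preceq e^{-\gamma t}(P_s-\Pi)$. By (8),
$$\mathcal G(m)\le\Delta\sum_{i\ge0}\psi(i\Delta)\le\Delta K(m)+\int_0^1\psi(s)\,ds+\frac{\psi(1)}\gamma.$$

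It remains to show that $\psi(s)=\|V(P_{s/2}-\Pi)\|^2$ is at most $\Lambda_s$. We have $\int(p_{s/2}(x,y)-1)^2\mu(dy)=p_s(x,x)-1$. By the Cauchy–Schwarz inequality,
$$\big(V(P_{s/2}-\Pi)g\big)^2(x)\le(p_s(x,x)-1)\int\big(\theta(x)\cdot g(y)\big)^2\mu(dy).$$
For fixed $y$, the function $x\mapsto\theta(x)\cdot g(y)$ belongs to $S_m$ and has norm $|g(y)|$. Integrating in $x$ therefore gives at most $\Lambda_s\|g\|^2$.

(3) On $S_m$ we have $\int f^2dx\le\|\Psi_m^{-1}\|_{\rm op}\|f\|_\mu^2$. Hence $K(m)\le L(m)\|\Psi_m^{-1}\|_{\rm op}$ and, for $s\le1$, $\Lambda_s\le c_0s^{-d/2}\|\Psi_m^{-1}\|_{\rm op}$. The result follows from (2) and
$$L\wedge c_0\le\int_0^1(L\wedge c_0s^{-d/2})\,ds\le C\ell_d(L).\qquad\square$$

**6.5. Proof of Proposition 3.2.** We compare $Q^*Q$ and $QQ^*$, the multiplicative reversibilizations of Fill (1991), with the semigroup $(\bar P_t)$ of the symmetric part.

Take $g$ in the domain of the generator. Put $e(t)=\mathcal E(P_tg,P_tg)$ and
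$$D=\|g\|^2-\|Qg\|^2=2\int_0^{\Delta/2}e(t)\,dt.$$
Let $s$ minimize the continuous function $e$ on $[0,\Delta/2]$. Then $\Delta e(s)\le D$, and the sector condition gives
$$\|g-P_sg\|^2=2\int_0^s\mathcal E(P_tg,P_tg-P_sg)\,dt\le2(1+M)\int_0^se(t)\,dt\le(1+M)D.$$
For any $f$ in the form domain, $\langle f,(I-\bar P_\Delta)f\rangle\le\min(\|f\|^2,\Delta\mathcal E(f,f))$. Writing $g=(g-P_sg)+P_sg$, we get $\langle g,(I-\bar P_\Delta)g\rangle\le(4+2M)D$. By density,
$$I-\bar P_\Delta\preceq(4+2M)(I-Q^*Q).$$
The adjoint form gives the same inequality for $QQ^*$.

The Poincaré inequality for the symmetric part gives $\|Q-\Pi\|^2\le\rho$. So Lemma 6.2 applies to both operators, with $\kappa=(4+2M)\mathcal G(m)/\Delta$. We conclude as in Section 6.2. $\square$

**6.6. Proof of Corollary 3.1.** By (4) and (5), $\mathbb P(\Omega_m(1/2)^c)\le2/T^2$. The loss never exceeds $4T\,\mathbb E(1+|X_0|)^2$, so this event contributes at most $C/T$.

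Let $b_m$ be the $\mathbb L^2(\mu)$-projection of $b$ on $S_m^d$. Then
$$\|\tilde b_m-b\|_\mu^2\le\|\hat b_m-b\|_\mu^2=\|b-b_m\|_\mu^2+\|\hat b_m-b_m\|_\mu^2.$$
Write $Y_{i\Delta}-b_m(\xi_i)=U_{i,1}+U_{i,2}+U_{i,3}$, where
$$U_{i,1}=(b-b_m)(\xi_i),\quad U_{i,2}=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}\sigma(X_s)\,dW_s,\quad U_{i,3}=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}(b(X_s)-b(\xi_i))\,ds.$$
Put $Z_j=n^{-1}\sum_i\theta(\xi_i)U_{i,j}'$. On $\Omega_m(1/2)$ we have $\widehat\Gamma_m\succeq\frac14{\rm Id}$, and
$$\|\hat b_m-b_m\|_\mu^2=\big|\widehat\Gamma_m^{-1}(Z_1+Z_2+Z_3)\big|^2\le48|Z_1|^2+48|Z_2|^2+\frac{12}n\sum_i|U_{i,3}|^2.$$
Here we used that $|\widehat\Gamma_m^{-1/2}Z_3|$ is the empirical norm of the projection of $(U_{i,3})_i$.

Each coordinate $w$ of $b-b_m$ is orthogonal to $S_m$, so $V^*w$ is centered. By (8) and (9),
$$\mathbb E|Z_1|^2\le\frac{2\mathcal G(m)}T\|b-b_m\|_\mu^2.$$
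For Lipschitz coefficients and $s\le1$, the inequalities of Doob and Gronwall give

$$\mathbb E_x\sup_{t\le s}|X_t-x|^2\le C\big(s|\sigma(x)|^2+s^2|b(x)|^2\big). \tag{12}$$

Hence $\mathbb E|U_{i,3}|^2\le C\Delta$. Also $\mathbb E_x|\sigma(X_s)|^2\le C(|\sigma(x)|^2+\Delta^2|b(x)|^2)$ for $s\le\Delta$. The Itô isometry then gives
$$\mathbb E|Z_2|^2\le\frac CT\int|\theta|^2|\sigma|^2d\mu+C\Delta\,\frac{\Delta K(m)}T\,\|b\|_\mu^2.$$
Finally $\Delta K(m)\le\mathcal G(m)+\tau\le T$, by (7) and (5). $\square$

**6.7. Proof of Theorem 4.1.** Constants depend only on $d,p,u$, and $k$ is large. We write $\|\cdot\|_2$ for the norm of $\mathbb L^2(dx)$.

*Step 1: the transition density.* The coefficients of (6) are smooth and elliptic, so the process has smooth densities. We claim that

$$p_s(x,x)\le Cs^{-d/2}\langle x\rangle^{2p-d},\qquad0<s\le1. \tag{13}$$

Fix $x$ and put $U(s,y)=p_s(x,x+\langle x\rangle y)$ for $|y|\le1/2$. On this ball, $\langle x+\langle x\rangle y\rangle/\langle x\rangle\in[1/2,3/2]$. So $U$ is a nonnegative solution of a uniformly parabolic equation, with ellipticity constants and coefficient bounds independent of $x$. The local maximum principle (Lieberman, 1996, Chapter VII) gives
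$$U(s,0)\le Cs^{-1-d/2}\int_{3s/4}^s\int_{|y|\le\sqrt s/2}U(t,y)\,dy\,dt.$$
Since $\int p_t(x,\cdot)\,d\mu=1$, the inner integral is at most $C\langle x\rangle^{2p-d}$. This proves (13).

*Step 2: sufficiency.* The equation $-h_j''+x^2h_j=(2j+1)h_j$ gives $\|\partial_lf\|_2^2+\|x_lf\|_2^2\le2k\|f\|_2^2$ on $S_m$. In one variable, $f(x)^2\le\|f\|_2\|f'\|_2$, so that $\sum_{j<k}h_j^2\le\sqrt{2k}$. Hence $L(m)\le(2k)^{d/2}$.

For $f\in S_m$, the function $M_f(s)=\int|f|^2\langle x\rangle^{2s}dx$ is log-convex, and $M_f(1)\le(1+2dk)M_f(0)$. Therefore

$$M_f(t)\le(1+2dk)^{t-s}M_f(s)\qquad\text{if }s\le t\le0\text{ or }0=s\le t\le1. \tag{14}$$

Take $s=-p$. With $t=0$ we get $K(m)\le Ck^{p+d/2}$. With $t=-d/2$ and (13), we get $\Lambda_v\le Cv^{-d/2}k^{p-d/2}$ for $v\le1$. Splitting the integral of Proposition 3.1 (2) at $k^{-2}$ gives $\mathcal G(m)+\tau\le CN_k$. The first limit follows from (4).

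*Step 3: localized functions.* Let $\mathcal D=[\sqrt k/4,\sqrt k/2]^d$. We show that for each $z\in\mathcal D$ there is a complex function $f\ne0$ such that $f$ and all $(x_l-z_l)f$ belong to $S_m+{\rm i}S_m$, and

$$\big\||x-z|f\big\|_\mu\le C_1k^{-1/2}\|f\|_\mu. \tag{15}$$

For $0\le\zeta\le\sqrt k/2$ and integers $j\ge k/5$, put $\omega_j=\arccos(\zeta/\sqrt{2j})$. Choose phases $\chi_j$ with $\chi_{j+1}=\chi_j+\omega_j$, and define
$$w_j=k^{-1}\big(\min(j-k/4,\ k/2-j)\big)_+,\qquad e_\zeta=\sum_jw_je^{{\rm i}\chi_j}h_j.$$
Then $\|e_\zeta\|_2^2\ge ck$. Recall that $xh_j=\sqrt{(j+1)/2}\,h_{j+1}+\sqrt{j/2}\,h_{j-1}$. The coefficient of $h_j$ in $(x-\zeta)e_\zeta$ thus has modulus
$$\Big|\sqrt{j/2}\,w_{j-1}e^{-{\rm i}\omega_{j-1}}+\sqrt{(j+1)/2}\,w_{j+1}e^{{\rm i}\omega_j}-\zeta w_j\Big|.$$
The increments of $w_j$ and $\omega_j$ are $O(1/k)$, and $\sqrt{2j}\cos\omega_j=\zeta$. So this modulus is $O(k^{-1/2})$. At most $k$ coefficients are nonzero, whence $\|(x-\zeta)e_\zeta\|_2^2\le Ck^{-1}\|e_\zeta\|_2^2$.

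Let $e$ be the product $\prod_le_{z_l}(x_l)$, normalized so that $\|e\|_2=1$. Then $\||x-z|e\|_2^2\le C/k$. Take $f=x_1^{\bar p}e$, with $\bar p=\lceil p\rceil$. The degrees of $f$ and $(x_l-z_l)f$ are less than $k$ in each variable.

At least half of the mass of $|e|^2$ lies within distance one of $z$, so $\|f\|_\mu^2\ge ck^{\bar p-p}$. By (14) with $s=0$ and $t=\bar p-p$,
$$\|(x_l-z_l)f\|_\mu^2\le C\int\langle x\rangle^{2(\bar p-p)}|(x_l-z_l)e|^2dx\le Ck^{\bar p-p-1}.$$
This proves (15), which has two consequences.

First, three quarters of the mass of $|f|^2d\mu$ lie within distance $2C_1k^{-1/2}$ of $z$. This ball has measure $O(k^{-p-d/2})$, so $K(m)\ge ck^{p+d/2}$.

Second, fix a constant $C_2>\max(1,C_1(1+u)/(1-u))$. Let $B_z$ be the ball with center $z$ and radius $r=C_2k^{-1/2}$. If $B_z$ contains no observation, then $\Omega_m(u)$ fails. Otherwise we would have
$$r(1-u)\|f\|_\mu\le r\|f\|_n\le\big\||x-z|f\big\|_n\le(1+u)C_1k^{-1/2}\|f\|_\mu,$$
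contrary to the choice of $C_2$.

*Step 4: hitting probabilities.* Put $\eta=k^{-1/(4d)}$ and $q=\lfloor\frac15\log_2k\rfloor$. Choose $2^q$ centers in $\mathcal D$ at mutual distances at least $\eta\sqrt k$. We show that there is $c_3>0$ such that, with $t=c_3N_k$,

$$\mathbb P_x(\xi_i\in B_z\text{ for some }i\le t/\Delta)\le\tfrac14\qquad\text{for all centers }z\ne z'\text{ and }x\in B_{z'}. \tag{16}$$

Within distance one of $\mathcal D$ we have $\langle x\rangle\asymp\sqrt k$, and the right side of (12) is at most $Cks$. Put $s_0=k^{-1/d}$. The probability of reaching $B_z$ before time $s_0$ is at most $Cs_0/\eta^2$, which tends to zero.

Let $2B_z$ be the ball with the same center and radius $2r$. By (12), there is $s_1=c_4k^{-2}\le1$ such that $\mathbb P_y(X_s\in2B_z)\ge1/2$ for $y\in B_z$ and $s\le s_1$. So from a visit of the chain to $B_z$, the expected number of its visits to $2B_z$ within time $s_1$, the first included, is at least $(\Delta+s_1)/(4\Delta)$.

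For $s\ge s_0$, we have
$$p_s(x,y)-1=\big\langle p_{s_0/2}(x,\cdot)-1,\ P_{s-s_0}(p_{s_0/2}(y,\cdot)-1)\big\rangle.$$
By (A2) and (13), it follows that $p_s(x,y)\le1+Ck^{1/2+p-d/2}e^{-\gamma(s-s_0)}$ for $x\in B_{z'}$ and $y\in2B_z$. By the strong Markov property, the probability that the chain visits $B_z$ during $[s_0,t]$ is at most
$$\frac{4\Delta}{\Delta+s_1}\sum_{s_0\le i\Delta\le t+s_1}\mathbb P_x(\xi_i\in2B_z)\le\frac{4\mu(2B_z)}{\Delta+s_1}\big(t+1+C\tau k^{1/2+p-d/2}\big)\le C\Big(\frac t{N_k}+k^{5/2-d}\Big).$$
Here we used $\mu(2B_z)\le Ck^{-p-d/2}$. As $d\ge3$, (16) holds for small $c_3$ and large $k$.

*Step 5: an unvisited ball.* For $1\le j\le q$, let $T_j$ be the first sampling time at which exactly $2^{q-j}$ of the chosen balls remain unvisited. The balls are disjoint, so this number decreases by at most one at each step. At time $T_j$ the chain lies in a visited ball.

By (16), in the next $t$ units of time it visits on average at most a quarter of the remaining balls. By Markov's inequality, $T_{j+1}-T_j>t$ with conditional probability at least $1/2$. So $T_q/t$ stochastically dominates a binomial variable with parameters $q-1$ and $1/2$, and $\mathbb P(T_q>qt/4)\to1$.

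If $T\le cN_k\log k$ with $c$ small, then $T\le qt/4$. With probability tending to one, some ball $B_z$ contains no observation, and Step 3 shows that $\Omega_m(u)$ fails. $\square$

**6.8. Proof of Theorem 4.2.** (i) Here $K(m)=m$, and for $s\le1$,
$$p_s(x,x)=\frac1{2\pi s}\sum_{j\in\mathbb Z^2}e^{-|j|^2/(2s)}\le\frac1{2\pi s}+C.$$
Proposition 3.1 (2) gives

$$\mathcal G(m)+\tau\le m\Delta+\frac{\log m}{2\pi}+O(1)=(1+o(1))\frac{\log m}{2\pi}. \tag{17}$$

So the right side of (4) is at most $2m^{1-au^2+o(1)}$, which tends to zero.

(ii) Choose $\beta$ with $\sqrt a<\beta<1-\delta$, and put $r=k^{-\beta}$. We have $T\sim\frac2\pi a\log^2k$. By Theorem 6.2, with probability tending to one, the path on $[0,T]$ avoids some disc of radius $r$. Let $z$ be its center, and set
$$f(x)=\prod_{l=1}^2\sum_{|j|<k}(k-|j|)e^{2\pi{\rm i}j(x_l-z_l)},\qquad f_l=\big(e^{2\pi{\rm i}(x_l-z_l)}-1\big)f.$$
These functions belong to $S_m+{\rm i}S_m$. Parseval's identity gives $\|f_l\|_\mu^2\le3k^{-2}\|f\|_\mu^2$. Outside the disc, $|f_1|^2+|f_2|^2\ge16r^2|f|^2$. Hence
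$$16r^2\lambda_{\min}(\widehat\Gamma_m)\le6k^{-2}\lambda_{\max}(\widehat\Gamma_m).$$
The condition number is thus at least $k^{2(1-\beta)}$, which exceeds $m^\delta$ for large $k$.

Finally, suppose that (4) held with its exponent multiplied by $c>1$. Choose $a,u<1$ with $cau^2>1$. By (17), $\mathbb P(\Omega_m(u))$ would tend to one. The condition number is bounded on this event, which contradicts (ii). $\square$

**6.9. Appendix.** The first result is Corollary 3.3 of Sutter *et al.* (2017) for the Frobenius norm, combined with Jensen's inequality.

**Theorem 6.1.** *Let $\beta_0(t)=\frac\pi2(1+\cosh\pi t)^{-1}$, which is a probability density on $\mathbb R$. For Hermitian matrices $H_1,\dots,H_n$,*
$${\rm Tr}\exp\sum_{j=1}^nH_j\le\int_{\mathbb R}\Big|\prod_{j=1}^n\exp\Big(\frac{1+{\rm i}t}2H_j\Big)\Big|^2\beta_0(t)\,dt.$$

The second is Theorem 1.2 of Dembo *et al.* (2004).

**Theorem 6.2.** *Let $\mathcal C_r$ be the time needed by standard Brownian motion on $\mathbb R^2/\mathbb Z^2$ to enter every disc of radius $r$. Then $\mathcal C_r/(\log r)^2\to2/\pi$ almost surely as $r\to0$.*
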